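\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\G}{\Gamma}
\newcommand{\D}{\Delta}
\newcommand{\e}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\Tm}{T_{max}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{What time does the meeting start with $N$ participants?\\ The mean field limit on a network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem ``What time does the meeting start?'' of Gu\'eant, Lasry and Lions was set on a network by Camilli, Carlini and Marchi, directly for a continuum of players. We derive it from the game of $N$ players who observe one another. The cost of the arrival time is piecewise linear, the speed is bounded by a sufficiently large constant, and the support of the initial distribution contains the edge leading to the meeting. If the mean field equilibrium is unique for all initial data and quorums, then in every closed-loop $\e$-Nash equilibrium the starting time differs from the mean field one by $O(1/N+\e)$ in mean square. If moreover $\e=o(1/N)$ and the equilibrium is interior, the starting time satisfies a central limit theorem with an explicit variance. We verify the uniqueness assumption on every network for weak interactions. On trees, when latecomers complete their trip, we verify it for any cost of lateness, provided the cost of waiting is below a spectral bound.
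\end{abstract}
\begin{description}
\item[MSC 2020:] 91A16, 91A15, 35R02, 60F05.
\item[Keywords:] networks, mean field games, quorum rule, closed-loop Nash equilibria, central limit theorem.
\end{description}

\section{Introduction}
One of the first models of Mean Field Game (MFG) theory describes people who walk to a meeting which begins once a fraction $\theta$ of them is present. It is due to Gu\'eant, Lasry and Lions \cite{gll}. Its asymptotic regimes on a half-line were analyzed in \cite{sgu}. Camilli, Carlini and Marchi \cite{ccm} moved it to a network and proved the existence of a self-consistent starting time $T^*$. Second order MFG systems on networks have since been studied in much greater generality (see \cite{adlt,bc,cm}).

In these works the continuum of players is the starting point. The purpose of this paper is to decide whether $T^*$ is the time at which a meeting of finitely many participants starts. These participants see the room fill up and react to one another. Their interaction is of coordination type: whoever expects an earlier start hurries, and so makes the start earlier. A public signal might therefore sustain a random starting time, and the sampling noise is amplified by the reaction of the crowd.

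Let $T_N$ be the starting time with $N$ players. We use the piecewise linear cost of \cite{gll,sgu} and of the numerical examples of \cite{ccm}. We impose a speed limit which the mean field strategies do not reach, and we assume that the support of the initial distribution contains the edge leading to the meeting. Our results are the following.
\begin{itemize}
\item Suppose that the MFG has only one equilibrium for each initial time, fully supported initial distribution and quorum. Then, on any network, \emph{every} closed-loop $\e$-Nash equilibrium satisfies
\[\E|T_N-T^*|^2\le C(1/N+\e).\]
The equilibrium may be asymmetric, depend on the whole past and use public signals (Theorem \ref{thm:rate}). Exact Nash equilibria exist (Proposition \ref{prop:exist}).
\item If in addition $\e=o(1/N)$ and $T^*$ lies strictly between the scheduled time and the deadline, then $\sqrt N(T_N-T^*)$ is asymptotically Gaussian. In particular the rate $1/N$ is optimal. The variance is explicit, and is strictly larger than the one produced by the mean field strategies (Corollary \ref{cor:clt}).
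\item Without any uniqueness assumption, an interior equilibrium can be approached at the rate $N^{-1/2}$ in $L^2$ by $o(1/N)$-Nash equilibria only if it is linearly stable for the fixed point iteration of \cite{gll,ccm} (Theorem \ref{thm:clt}). In contrast, every equilibrium is approached at this rate by $O(1/N)$-Nash equilibria (Proposition \ref{prop:converse}).
\end{itemize}

The known convergence theorems do not cover this game. Rates and central limit theorems for closed-loop equilibria are obtained in \cite{cdll,dlr} from a smooth solution of the master equation, which is typically provided by monotonicity. Here the coupling is not monotone, and it acts through a quantile of absorption times. The compactness method of Lacker \cite{l}, which also uses bounded controls, gives no rate and leads to weak equilibria, in which the mean field may be random. For games with absorption, or with ranking by hitting times, approximate Nash equilibria are built from the MFG in \cite{bcz,cf}; this is the converse question. Recent results for non-monotone potential games concern linear-quadratic models \cite{cd} or open-loop equilibria with smooth data \cite{djs}. That unstable equilibria may fail to be limits was shown for a stopping game by Nutz, San Martin and Tan \cite{nst}. We are not aware of an earlier convergence theorem for the Nash equilibria of the dynamic meeting game, even on a single edge.

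Our proof rests on a running \emph{forecast} of the starting time, computed from the positions of the players. Each player can deviate to the best reply to this forecast, and so cannot be far from that reply unless the forecast moves. The forecast, in turn, is built so that it moves only when the players are far from their best replies. The two estimates close by induction backward in time. The forecast plays the part which the master equation has in \cite{cdll}, but it is never differentiated. The delicate moment is just before the quorum is reached, when everything depends on the few agents next to the door. We control them down to the time scale $N^{-1/2}$, uniformly over all strategies.

Section \ref{S2} presents the two games. Section \ref{S3} contains the estimates near the meeting place. They are used in Section \ref{S4} to prove convergence and in Section \ref{S5} to identify the fluctuations. In Section \ref{S6} we check the uniqueness assumption in two classes of examples. Two technical proofs are given in the Appendix.

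\medskip
\noindent\textbf{Notations:}
The network $\G$ is a connected metric graph with finitely many edges of finite length. Each edge is oriented, and $\pd_x$ is the derivative along it. The meeting place $v_0$ is a vertex of degree one, and its edge $e_0$ is identified with $[0,l]$, with $v_0=0$. A function satisfies the \emph{transition conditions} if it is continuous and its outgoing derivatives sum to zero at each vertex other than $v_0$. Other vertices of degree one are allowed, and they are reflecting.

We denote by $X$ the Brownian motion on $\G$, with generator $\frac12\pd_x^2$ and these conditions, stopped at the hitting time $\tau$ of $v_0$. There is a real Brownian motion $W$, stopped at $\tau$ and adapted to $X$, such that
\[d\psi(X_t,t)=(\pd_t\psi+\tfrac12\pd_x^2\psi)\,dt+\pd_x\psi\,dW_t\qquad(t<\tau)\]
whenever $\psi$ is $C^{1,2}$ on the edges and satisfies the transition conditions \cite{fs,hr}. Since the martingale problem is well posed, every martingale in the filtration of $X$ is a stochastic integral with respect to $W$ \cite{jy}. Spatial derivatives evaluated along a path are set to zero after its arrival.

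We write $P(x,r)=\PP_x(\tau\le r)$ and $p=\pd_rP$. The corresponding functions on the half-line are $P_0$ and $p_0(x,r)=x(2\pi r^3)^{-1/2}e^{-x^2/2r}$. Finally, $\av{y}=\frac1N\sum_{i=1}^Ny^i$ is the average over the players.

\section{The model problem}\label{S2}
Fix a scheduled time $t_0>0$, a deadline $\Tm>t_0$ and a quorum $\theta\in(0,1)$. If the meeting starts at $T\in[t_0,\Tm]$, arriving at time $s$ costs
\[c_T(s)=\alpha(s-t_0)_++\beta(s-T)_++\gamma(T-s)_+,\qquad \alpha,\beta,\gamma\ge0,\quad b:=\beta+\gamma>0 .\]
The three terms account for reputation, lateness and waiting. An agent adds a drift $a$ to the Brownian motion and minimizes the expectation of
\begin{equation}\label{cost}
\int_0^{\tau\wedge\Tm}\tfrac12a_t^2\,dt+c_T(\tau\wedge\Tm)+h(X_{\Tm}).
\end{equation}
The function $h$ is $C^2$ on the edges, satisfies the transition conditions and vanishes at $v_0$. The choice $h=0$ gives the functional of \cite{ccm}. The choice
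\[h_\infty(x)=-\log\E_xe^{-(\alpha+\beta)\tau}\]
describes latecomers who complete their trip and pay $c_T(\tau)$, as in \cite{sgu}. A constant noise intensity other than $1$ is removed by scaling. The initial distribution is a probability measure $m_0$, and we always assume
\begin{equation}\label{m0}
m_0(\{v_0\})=0,\qquad e_0\subset\operatorname{supp}m_0 .
\end{equation}

\subsection{The mean field game}
For fixed $T$ we use the exponential change of variable of \cite{gll,ccm,sgu}.\footnote{The system displayed in \cite{ccm} has the opposite sign in front of $|\pd_xu|^2$. We keep the sign given by the minimization of \eqref{cost}, and we do not use the results of \cite{ccm}.} Set
\[\phi(x,t,T)=\E_x\exp\big(-c_T((t+\tau)\wedge\Tm)-h(X_{\Tm-t})\big),\qquad u=-\log\phi .\]
The function $\phi$ solves the backward heat equation with the transition conditions, and lies between two positive constants. It is Lipschitz in $t$, because $c_T$ is Lipschitz and It\^o's formula applies to $e^{-h}$. Hence $\pd_x^2\phi$ and $\pd_x\phi$ are bounded, and
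\[A_0:=\sup_{x,t,T}|\pd_xu|<\infty .\]
We have $\pd_tu+\frac12\pd_x^2u=\frac12|\pd_xu|^2$. Under a control $a$, with $dB=dW-a\,dt$, this gives
\begin{equation}\label{verif}
du(X_t,t\wedge\tau,T)+\tfrac12a_t^2\,dt=\tfrac12|a_t+\pd_xu|^2\,dt+\pd_xu\,dB_t .
\end{equation}
Thus $-\pd_xu$ is the optimal feedback. The law of the optimal path has density proportional to $e^{-c_T(\tau\wedge\Tm)-h(X_{\Tm})}$ with respect to that of $X$.

For $t<T$ we split $\phi=\phi^-+\phi^+$, where
\[\phi^-(x,t,T)=\E_x\big[e^{-c_T(t+\tau)};\ t+\tau\le T\big],\qquad\text{and we set}\quad w=\phi^-/\phi .\]
Then $w(x,t,T)$ is the probability that an optimal agent, who is at $x$ at time $t$, arrives by time $T$. It satisfies the transition conditions, and
\begin{equation}\label{weq}
\pd_tw+\tfrac12\pd_x^2w-\pd_xu\,\pd_xw=0,\qquad w(v_0,t,T)=1 .
\end{equation}
Since $\pd_T\phi=\beta\phi^+-\gamma\phi^-$ and $\pd_T\phi^-=e^{-c_T(T)}p(x,T-t)-\gamma\phi^-$, we also have
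\begin{equation}\label{wT}
\pd_Tw=\frac{e^{-c_T(T)}\,p(x,T-t)}{\phi}-b\,w(1-w).
\end{equation}

Consider the game which begins at time $t<\Tm$ from a distribution $m$ with $m(\{v_0\})=0$, and put $G(T)=\int w(x,t,T)\,dm$. A time $T\in[t_0,\Tm]$ with $T>t$ is an \emph{equilibrium} if it agrees with the quorum rule, that is, if
\begin{equation}\label{equil}
G(T)\ge\theta\ \text{ unless }T=\Tm,\qquad G(T)\le\theta\ \text{ unless }T=t_0 .
\end{equation}
When $t\ge t_0$ we have $G(T)\to0$ as $T\downarrow t$. In all cases an equilibrium exists, by the intermediate value theorem. Unless otherwise stated, $G$ and the word equilibrium refer to $t=0$ and $m=m_0$. Our uniqueness assumption is the following.
\begin{itemize}
\item[\textbf{(U)}] For every $t\in[0,\Tm)$, every such $m$ of full support and every $\theta\in(0,1)$, there is only one equilibrium.
\end{itemize}

\begin{Proposition}\label{prop:U}
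For every $T\in[t_0,\Tm]$ and $t<T$, the function $\pd_Tw(\cdot,t,T)$ does not vanish identically on $e_0$. Assumption {\rm(U)} holds if and only if $\pd_Tw\ge0$ everywhere. In that case $G'>0$, and the equilibrium is unique for every $m_0$ satisfying \eqref{m0}.
\end{Proposition}
\begin{proof}
Suppose that $\pd_Tw(\cdot,t,T)=0$ on $e_0$. By \eqref{wT}, $e^{-c_T(T)}p\,\phi=b\,\phi^-\phi^+$ there. The functions $p$ and $\phi^+$ solve heat equations and vanish at $v_0$. By odd reflection, $p=p_1x+O(x^3)$ and $\phi^+=k_1x+O(x^3)$, and $p_1>0$ by the Hopf Lemma. Write $\phi=\phi_0+\phi_1x+O(x^2)$. The terms of order $x$ and $x^2$ give
\[e^{-c_T(T)}p_1=bk_1,\qquad e^{-c_T(T)}p_1\phi_1=bk_1(\phi_1-k_1).\]
Hence $k_1>0$ and $k_1^2=0$, a contradiction.

It follows that $\pd_Tw\ge0$ implies $G'>0$ whenever $e_0\subset\operatorname{supp}m$, and then \eqref{equil} has only one solution. Conversely, suppose that $w(x,t,T_1)>w(x,t,T_2)$ with $T_1<T_2$. Take $m$ of full support close to $\delta_x$, and $\theta$ with $G(T_2)<\theta<G(T_1)$. The intermediate value theorem gives one equilibrium not larger than $T_1$ and another not smaller than $T_2$.
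\end{proof}

\subsection{The game with $N$ players}
Let $(\Omega,(\mathcal F_t),\PP)$ satisfy the usual conditions and carry independent adapted copies $X^1,\dots,X^N$ of $X$ with initial law $m_0$. Their arrival times are $\tau_i$, and we assume that their driving noises $W^i$ are $(\mathcal F_t)$-martingales. The filtration may contain additional signals. Set
\[F_N(t)=\tfrac1N\#\{i:\tau_i\le t\},\qquad T_N=\Tm\wedge\inf\{t\ge t_0:F_N(t)\ge\theta\}.\]

Fix a speed limit $A\in(A_0,\infty)$. A \emph{strategy} of player $i$ is an $(\mathcal F_t)$-progressive process $a^i$ with $|a^i|\le A$, which vanishes after $\tau_i\wedge\Tm$. A profile $\mathbf a=(a^1,\dots,a^N)$ defines a probability $\Q$ by
\[\frac{d\Q}{d\PP}=\exp\sum_i\Big(\int a^i\,dW^i-\frac12\int|a^i|^2dt\Big).\]
Under $\Q$, the processes $B^i=W^i-\int a^idt$ are mutually orthogonal stopped Brownian motions. When a profile is given, $\E$ denotes expectation under $\Q$. Player $i$ pays
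\[J_i(\mathbf a)=\E\Big[\int_0^{\Tm}\tfrac12|a^i_t|^2dt+c_{T_N}(\tau_i\wedge\Tm)+h(X^i_{\Tm})\Big].\]
The profile is an \emph{$\e$-Nash equilibrium} if no player $i$ can lower $J_i$ by more than $\e$ by changing $a^i$ alone. This is the closed-loop notion: strategies are functions of what is observed, so the other players react to the path of one who deviates.

\begin{Proposition}\label{prop:exist}
For every $N$ there is an exact Nash equilibrium in which each $a^i_t$ is a Borel function of $(t,X^1_t,\dots,X^N_t)$.
\end{Proposition}
The proof is in the Appendix.

\section{Estimates near the meeting place}\label{S3}
From now on $C$ denotes a positive constant which may change from line to line. It depends on the data of the model and on $A$, but not on $N$, $\e$, the filtration or the strategies. We put
\[d(x)=\min\{\operatorname{dist}(x,v_0),\,l/2\},\qquad \omega_r(x)=e^{-d(x)^2/4r}\,\one_{\{x\ne v_0\}} .\]
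By a \emph{single agent} we mean the case $N=1$, with the filtration generated by $X$ and any strategy. The Girsanov density of a single agent has bounded moments of every positive and negative order. Hence, for every event $E$,
\begin{equation}\label{girs}
C^{-1}\PP(E)^2\le\Q(E)\le C\,\PP(E)^{1/2},
\end{equation}
and the same holds conditionally on the past of a stopping time. For the flux through $v_0$ we need bounds without this loss in the exponent.

\begin{Lemma}\label{lem:flux}
\begin{itemize}
\item[(a)] The arrival time of a single agent has a density which lies between $C^{-1}$ and $C$ on $[t_0/4,\Tm+2]$.
\item[(b)] For $x\ne v_0$ and $0<r\le\Tm+2$,
\[P(x,r)\le2P_0(d(x),r)\le2\,\omega_r(x)^2,\qquad p(x,r)\le C+Cr^{-1}\omega_r(x).\]
If $x\in(0,l/2]$, then also $p(x,r)\ge C^{-1}p_0(x,r)$.
\end{itemize}
\end{Lemma}
The proof is in the Appendix.

\begin{Lemma}\label{lem:w}
For $x\ne v_0$ and $r=T-t>0$ we have $w\le C\omega_r(x)$ and $|\pd_xw|\le C+Cr^{-1/2}\omega_r(x)$.
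\end{Lemma}
\begin{proof}
It suffices to prove the bounds for $\phi^-$. By Lemma \ref{lem:flux}(b), $\phi^-\le C\omega_r$ and
\[|\pd_x^2\phi^-|=2|\pd_t\phi^-|\le C(p+P)\le C+Cr^{-1}\omega_r .\]
On an interval of length $\rho$, any $C^2$ function satisfies $|\psi'|\le2\rho^{-1}\sup|\psi|+\rho\sup|\psi''|$. If $x\in(0,l/2]$ and $\sqrt r\le l/2$, we apply this on $[x,x+\sqrt r]$. In the other cases $\pd_x^2\phi^-$ is bounded on an interval of fixed length containing $x$.
\end{proof}

\begin{Lemma}\label{lem:layer}
There are constants $\kappa,r_1>0$, with $\sqrt{r_1}<\kappa l/2$, such that every single agent satisfies, for $t\in[t_0/4,\Tm]$,
\begin{align}
&\E\sup_{t\le s\le t+\delta}\omega_r(X_s)\le Cr&&\text{if } r>0,\ 0\le\delta\le\min\{r,1\},\label{up}\\
&\Q\big(\kappa\sqrt r\le d(X_t)\le\sqrt r/\kappa\big)\ge C^{-1}r&&\text{if }0<r\le r_1 .\label{low}
\end{align}
\end{Lemma}
\begin{proof}
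Let $\rho<\min\{1,l/2\}$. By Lemma \ref{lem:flux}(b) and \eqref{girs}, an agent in $(0,\rho]$ arrives within a time $\rho^2$ with conditional probability at least $C^{-1}$. Therefore
\[\Q\big(0<d(X_s)\le\rho\text{ for some }s\in[t,t+\delta]\big)\le C\,\Q(t<\tau\le t+\delta+\rho^2)\le C(\delta+\rho^2).\]
The final bound is trivial for larger $\rho$. Integrating it against $-d(e^{-\rho^2/4r})$ gives \eqref{up}.

The conditional probability of arriving during $(t,t+r]$ is at most $C\omega_r(X_t)$, again by Lemma \ref{lem:flux}(b) and \eqref{girs}. Lemma \ref{lem:flux}(a) then gives $\E\,\omega_r(X_t)\ge C^{-1}r$ for $r\le1$. The set $\{d<\kappa\sqrt r\}$ contributes at most $C\kappa^2r$ to this expectation. The set $\{d>\sqrt r/\kappa\}$ contributes at most $e^{-1/(8\kappa^2)}\E\,\omega_{2r}(X_t)\le Ce^{-1/(8\kappa^2)}r$. Choosing $\kappa$ small proves \eqref{low}.
\end{proof}

The $N$ players may be strongly correlated. They nevertheless obey the concentration bounds of independent agents.

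\begin{Lemma}\label{lem:product}
Let $\Phi\ge0$ be a bounded measurable function of a path on $[0,\Tm]$, such that $\E\Phi(X)\le\mu$ for every single agent. Then, for every profile and every set $I$ of players,
\[\E\prod_{i\in I}\Phi(X^i)\le\mu^{\#I}.\]
If also $\Phi\le1$, then $\Q(\av{\Phi(X)}\ge2\mu)\le e^{-N\mu/8}$. If instead $0\le\Phi\le1$ and $\E\Phi(X)\ge\mu$ for every single agent, then $\Q(\av{\Phi(X)}\le\mu/2)\le e^{-N\mu/8}$.
\end{Lemma}
\begin{proof}
In the filtration of $X$, solve the Lipschitz backward equation \cite{pp}
\[Y_t=\Phi(X)+\int_t^{\Tm}A|Z_s|\,ds-\int_t^{\Tm}Z_s\,dW_s,\]
with $Z=0$ after $\tau$. Then $Y_t$ is the conditional expectation of $\Phi(X)$ under the strategy $A\operatorname{sign}Z$. So $Y$ is bounded and nonnegative, and $Y_0$ has mean at most $\mu$. Let $(Y^i,Z^i)$ be the copy built from $X^i$. Under any profile,
\[dY^i=(a^iZ^i-A|Z^i|)\,dt+Z^i\,dB^i .\]
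The drifts are nonpositive and the martingale parts are orthogonal, so $\prod_{i\in I}Y^i$ is a supermartingale. Since the $Y^i_0$ are independent, the first claim follows. Apply it to $e^\Phi\le1+(e-1)\Phi$ and to $e^{-\Phi}\le1-(1-e^{-1})\Phi$. Markov's inequality then gives the other two.
\end{proof}

We introduce a time grid, a time scale, and the empirical version of $G$:
\[t_k=k/N,\qquad\eta=N^{-1/2},\qquad G^N_t(T)=\av{w(X_t,t,T)} .\]

\begin{Proposition}\label{prop:good}
Assume {\rm(U)} and let $N$ be large. There is an event $\mathcal G$, with $\Q(\mathcal G^c)\le Ce^{-\sqrt N/C}$ for every profile, on which the following hold. For all $T\in[t_0,\Tm]$ and $0\le t\le T-\eta$,
\begin{align}
&\av{|\pd_xw(X_t,t,T)|^2}\le C,\qquad 0\le G^N_t(T)-F_N(t)\le C(T-t),\label{g1}\\
&\pd_TG^N_t(T)\ge C^{-1}\quad\text{if $t$ is a grid time}.\label{g2}
\end{align}
Moreover,
\begin{equation}\label{g3}
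F_N(t')-F_N(t)\ge C^{-1}(t'-t)\qquad\text{if } t\ge t_0/2,\quad t+2\eta\le t'\le\Tm .
\end{equation}
\end{Proposition}
\begin{proof}
For grid values $t_k\in[t_0/4,\Tm-\eta]$ and $r\in[\eta,2\Tm]$, consider the functionals
\[\sup_{t_k\le s\le t_{k+1}}\omega_r(X_s),\qquad \one_{\{\kappa\sqrt r\le d(X_{t_k})\le\sqrt r/\kappa\}},\qquad \one_{\{t_k<\tau\le t_k+r\}} .\]
We use the second only for $r\le r_1$ and the third only for $t_k+r\le\Tm$. There are $O(N^2)$ functionals in all. By Lemmas \ref{lem:flux}, \ref{lem:layer} and \ref{lem:product}, outside an event of probability $Ce^{-\sqrt N/C}$, all empirical averages of the first kind are at most $Cr$, and all those of the other two kinds are at least $C^{-1}r$.

This gives \eqref{g3}. It also gives $\av{\omega_{T-t}(X_t)}\le C(T-t)$ for $t\ge t_0/2$, and this bound is trivial for $t<t_0/2$. Now \eqref{g1} follows from Lemma \ref{lem:w}.

Next let $t$ be a grid time with $r:=T-t\le\min\{r_1,t_0\}/2$. Use the second functional with a grid value in $[r,2r]$. It shows that $p(X^i_t,r)\ge C^{-1}r^{-1}$ for a fraction at least $C^{-1}r$ of the players. Since $w(1-w)\le C\omega_r$, formula \eqref{wT} gives $\pd_TG^N_t(T)\ge C^{-1}-Cr$. This proves \eqref{g2} when $T-t$ is less than some constant $r_0>0$.

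The set of pairs $(t,T)$ with $T-t\ge r_0$ is compact. By Proposition \ref{prop:U}, $\pd_Tw\ge0$, and there are finitely many open intervals $O_j\subset e_0$ such that, for each of these pairs, $\pd_Tw\ge C^{-1}$ on some $O_j$. By \eqref{m0} and \eqref{girs}, a single agent stays in $O_j$ throughout $[0,\Tm]$ with probability at least $C^{-1}$. By Lemma \ref{lem:product}, a fixed positive fraction of the players does so for each $j$, outside an event of probability $Ce^{-N/C}$. This proves \eqref{g2} in the remaining case.
\end{proof}

\section{The convergence result}\label{S4}
We first measure the effect of a deviation on the law of the game.

\begin{Lemma}\label{lem:chi}
Suppose that player $i$ changes from the strategy $a^i$ to the strategy $\tilde a^i$. Let $\tilde\E$ be the new expectation and $\Theta=\int_0^{\Tm}|\tilde a^i-a^i|^2dt$. Then $\E\Theta\le C\,\tilde\E\Theta$, and for every square integrable $\chi$,
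\[|\tilde\E\chi-\E\chi|\le C\,(\E\Theta)^{1/2}(\E\chi^2)^{1/2}.\]
\end{Lemma}
\begin{proof}
For $j=1,2$ let $L_j$ be the stochastic exponential of $j\int(\tilde a^i-a^i)\,dB^i$. The squared Hellinger distance is bounded by either relative entropy, and $\Theta\le C$. Hence
\[\big|(\E L_j\Theta)^{1/2}-(\E\Theta)^{1/2}\big|^2\le C\,\E(\sqrt{L_j}-1)^2\le C\min\{\E\Theta,\E L_j\Theta\}.\]
So $\E\Theta$, $\E L_1\Theta=\tilde\E\Theta$ and $\E L_2\Theta$ are comparable. Since $L_1^2=L_2e^\Theta$, we get $\E(L_1-1)^2=\E L_2(e^\Theta-1)\le C\,\E\Theta$. We conclude by the Cauchy--Schwarz inequality.
\end{proof}

A \emph{forecast} is a process $S(t)$ which equals $S_k$ on $[t_k,t_{k+1})$, where $S_k\in[t_0,\Tm]$ is $\mathcal F_{t_k}$-measurable. Given a profile and a forecast, we set
\[\D^i_t=a^i_t+\pd_xu(X^i_t,t,S(t)),\qquad V_s=\sum_{s<t_k\le\Tm}|S_k-S_{k-1}|+|T_N-S(\Tm)| .\]

\begin{Lemma}\label{lem:reply}
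In an $\e$-Nash equilibrium, for every forecast, every player $i$ and every grid time $s\le\Tm$,
\[\E\int_s^{\Tm}|\D^i_t|^2dt\le4\e+C\,\E V_s^2 .\]
\end{Lemma}
\begin{proof}
Put $U_t(T)=u(X^i_t,t\wedge\tau_i,T)$. This function is $b$-Lipschitz in $T$, and $U_{\Tm}(T_N)$ is the final cost of player $i$. Adding up \eqref{verif} over the grid intervals after $s$, we obtain
\begin{equation}\label{decomp}
J_i(\mathbf a)=\E\Big[\int_0^s\tfrac12|a^i|^2dt+U_s(S(s))+\int_s^{\Tm}\tfrac12|\D^i|^2dt+\chi\Big],
\end{equation}
where
\[\chi=\sum_{s<t_k\le\Tm}\big(U_{t_k}(S_k)-U_{t_k}(S_{k-1})\big)+U_{\Tm}(T_N)-U_{\Tm}(S(\Tm)),\qquad|\chi|\le bV_s .\]
Let player $i$ keep $a^i$ until time $s$ and use $-\pd_xu(X^i_t,t,S(t))$ afterwards. This is admissible because $A>A_0$. Formula \eqref{decomp} holds for the new profile with the same process $S$ and the same variable $\chi$. The first two terms keep their expectation, and the third vanishes. With $y=\E\int_s^{\Tm}|\D^i|^2dt$, the Nash property and Lemma \ref{lem:chi} give
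\[\tfrac12y\le\e+\tilde\E\chi-\E\chi\le\e+Cy^{1/2}(\E V_s^2)^{1/2}.\]
The claim follows by Young's inequality.
\end{proof}

\begin{Theorem}\label{thm:rate}
In the setting of Section \ref{S2}, assume {\rm(U)} and let $T^*$ be the equilibrium. There is a constant $C$ such that, for all $N$ and $\e\ge0$, every $\e$-Nash equilibrium satisfies
\[\E|T_N-T^*|^2+\max_i\E\int_0^{\Tm}|a^i_t+\pd_xu(X^i_t,t,T^*)|^2dt\le C\Big(\frac1N+\e\Big).\]
\end{Theorem}
\begin{proof}
The left-hand side is bounded, so we may take $N$ large.

\emph{Step 1: construction of the forecast.} Put $\mathcal J_k=[\max\{t_0,t_k+\eta\},\Tm]$ and $S_0=T^*$. We define the $S_k$ recursively, together with
\[z^i_t=\pd_xw(X^i_t,t,S(t)),\qquad Z_k=G^N_0(T^*)-G(T^*)+\frac1N\sum_i\int_0^{t_k}z^i_t\,dB^i_t .\]
As long as $S_k>t_k+2\eta$, let $S_{k+1}$ be the least $T\in\mathcal J_{k+1}$ such that $G^N_{t_{k+1}}(T)\ge\theta+Z_{k+1}$. If there is no such $T$, let $S_{k+1}=\Tm$. Let $K$ be the first index with $S_K\le t_K+2\eta$, and keep the forecast constant from then on. The purpose of adding $Z_k$ to the quorum is to prevent the noise from moving the forecast.

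For $k\le K$ put $R_k=G^N_{t_k}(S_k)-\theta-Z_k$. By construction, and by \eqref{equil} when $k=0$,
\begin{equation}\label{compl}
R_k\ge0\ \text{ unless }S_k=\Tm,\qquad R_k\le0\ \text{ unless }S_k=\min\mathcal J_k .
\end{equation}
For $k<K$ we have $S_k\in\mathcal J_{k+1}$, and It\^o's formula with \eqref{weq} gives
\[G^N_{t_{k+1}}(S_k)-\theta-Z_{k+1}=R_k+I_k,\qquad I_k=\int_{t_k}^{t_{k+1}}\av{z_t\D_t}\,dt .\]
Therefore
\[G^N_{t_{k+1}}(S_{k+1})-G^N_{t_{k+1}}(S_k)=R_{k+1}-R_k-I_k .\]
If $S_{k+1}>S_k$, then \eqref{compl} gives $R_{k+1}\le0\le R_k$. If $S_{k+1}<S_k$, it gives $R_k\le0\le R_{k+1}$. In both cases \eqref{g2} and \eqref{g1} yield, on $\mathcal G$,
\begin{equation}\label{move}
|S_{k+1}-S_k|\le C|I_k|\le C\int_{t_k}^{t_{k+1}}\av{\D_t^2}^{1/2}dt\le\frac CN .
\end{equation}
Before $t_K$ we have $\av{z_t^2}\le C$ on $\mathcal G$, and $\av{z_t^2}\le C/\eta$ always. Since the $B^i$ are orthogonal and the initial positions are independent,
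\begin{equation}\label{noise}
\E Z_K^2\le C/N .
\end{equation}

\emph{Step 2: the last forecast is accurate.} We claim that, on $\mathcal G$,
\begin{equation}\label{last}
|T_N-S_K|\le\rho:=C_1(\eta+|Z_K|)
\end{equation}
for a sufficiently large constant $C_1\ge4$. By \eqref{move}, $S_K>t_{K-1}+2\eta-C/N>t_K+\eta$. Hence $S_K=\min\mathcal J_K$ only if $S_K=t_0$. Also $t_K\ge t_0-2\eta\ge t_0/2$, and \eqref{g1} gives
\[\theta+Z_K+R_K-C\eta\le F_N(t_K)\le\theta+Z_K+R_K .\]

Suppose that $T_N>S_K+\rho$. Then $S_K<\Tm$, so $R_K\ge0$. By \eqref{g3},
\[F_N(S_K+\rho)\ge\theta-|Z_K|-C\eta+C^{-1}\rho\ge\theta,\]
which contradicts the definition of $T_N$.

Suppose that $T_N<S_K-\rho$. Then $S_K>t_0$, so $R_K\le0$ and $F_N(t_K)\le\theta+|Z_K|$. On the other hand, $F_N(T_N)\ge\theta$ because $T_N<\Tm$, and $t_K-T_N\ge\rho/2\ge2\eta$. By \eqref{g3}, $F_N(t_K)\ge\theta+C^{-1}\rho>\theta+|Z_K|$. This contradiction proves \eqref{last}.

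\emph{Step 3: backward induction.} Let $y(s)=\E\int_s^{\Tm}\av{\D_t^2}\,dt$, with $y(s)=0$ for $s\ge\Tm$. For a grid time $s\le\Tm$, \eqref{move} and \eqref{last} give
\[V_s\le C\int_s^{\Tm}\av{\D_t^2}^{1/2}dt+C(\eta+|Z_K|)+CN\one_{\mathcal G^c}.\]
Split the integral at $s+\delta$, where $\delta$ is a multiple of $1/N$. The Cauchy--Schwarz inequality and \eqref{noise} give
\begin{equation}\label{V}
\E V_s^2\le C\big(N^{-1}+\delta\,y(s)+y(s+\delta)\big).
\end{equation}
We insert this in Lemma \ref{lem:reply} and average over the players:
\[y(s)\le C_2\big(\e+N^{-1}+\delta\,y(s)+y(s+\delta)\big).\]
The constant $C_2$ does not depend on $\delta$, so we may choose $\delta\in[1/(4C_2),1/(2C_2)]$. Then $y(s)\le2C_2(\e+N^{-1}+y(s+\delta))$. A bounded number of iterations gives $y(0)\le C(\e+N^{-1})$.

Since $|T_N-T^*|\le V_0$, the bound on $T_N$ follows from \eqref{V}. The bound on the strategies then follows from Lemma \ref{lem:reply}, applied to the constant forecast $T^*$.
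\end{proof}

The next statement shows that the theorem could not hold if there were two equilibria.

\begin{Proposition}\label{prop:converse}
Let $T^*$ be any equilibrium; {\rm(U)} is not assumed. The profile $a^i_t=-\pd_xu(X^i_t,t,T^*)$ is a $(C/N)$-Nash equilibrium, and it satisfies $\E|T_N-T^*|^2\le C/N$.
\end{Proposition}
\begin{proof}
Under this profile the $\tau_i$ are independent, with a common distribution function $F$. We have $F(T^*)=G(T^*)$, and $F'\ge C^{-1}$ on $[t_0,\Tm]$ by Lemma \ref{lem:flux}. Hence \eqref{equil} gives $|T_N-T^*|\le C\sup|F_N-F|$. The second claim follows from the Dvoretzky--Kiefer--Wolfowitz inequality.

Now use \eqref{decomp} with $s=0$ and $S\equiv T^*$. By Lemma \ref{lem:chi}, the gain from any deviation is
\[-\tfrac12\tilde\E\Theta+\E\chi-\tilde\E\chi\le-\tfrac12\tilde\E\Theta+C(\tilde\E\Theta/N)^{1/2}\le C/N .\qedhere\]
\end{proof}

\section{The fluctuations of the starting time}\label{S5}
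Let $T^*\in(t_0,\Tm)$ be an equilibrium, and let $F$ be the distribution function of the corresponding optimal arrival time. We set
\[f=F'(T^*)>0,\qquad v=\int_\G[w(1-w)](x,0,T^*)\,dm_0>0,\qquad g=G'(T^*)=f-bv,\]
where the last equality comes from \eqref{wT}. Let $\Psi$ be the map which sends an expected starting time to the resulting one. It is iterated in \cite{gll,ccm} to compute $T^*$. Implicit differentiation gives $\Psi'(T^*)=1-g/f>0$. Thus $g>0$ means that $T^*$ is linearly stable for this iteration.

\begin{Theorem}\label{thm:clt}
In the setting of Section \ref{S2}, let $T^*\in(t_0,\Tm)$ be an equilibrium; {\rm(U)} is not assumed. Consider a sequence of $\e_N$-Nash equilibria such that $N\e_N\to0$ and $\sup_NN\,\E|T_N-T^*|^2<\infty$. Then $g>0$, and $\sqrt N(T_N-T^*)$ converges in law to a centered Gaussian variable with variance
\begin{equation}\label{variance}
\Sigma^2=\frac{\theta(1-\theta)-v}{g^2}+\frac v{fg}.
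\end{equation}
\end{Theorem}
\begin{proof}
Throughout we use the constant forecast $T^*$. By Lemma \ref{lem:reply},
\begin{equation}\label{small}
\max_i\E\int_0^{\Tm}|\D^i|^2dt=O(1/N).
\end{equation}
For $t<T^*$ put $w^i_t=w(X^i_t,t,T^*)$ and $z^i_t=\pd_xw(X^i_t,t,T^*)$. Then
\[dw^i=z^i(\D^idt+dB^i),\qquad w^i_{T^*}=\one_{\{\tau_i\le T^*\}} .\]
By Lemmas \ref{lem:w}--\ref{lem:product}, $\E|z^i_t|^2\le C$ under every profile. Moreover, $\int_0^{T^*}|z^i|^2dt$ has bounded moments of every order. This follows from It\^o's formula for $(w^i)^2$ and the Burkholder inequality, since $w^i$ and $\D^i$ are bounded.

Let $\Q^*$ be the probability defined by the profile of Proposition \ref{prop:converse}, and let $\E^*$ be its expectation. Set
\[q_t=\E^*|z^1_t|^2,\qquad g_t=f-b\int_t^{T^*}q_s\,ds .\]
Since $w^1$ is a $\Q^*$-martingale, $\int_0^{T^*}q_t\,dt=v$, and so $g_0=g$. Finally, omitting the index $N$, we write $D=\sqrt N(T_N-T^*)$, $D_t=\E[D\,|\,\mathcal F_t]$ and
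\[\xi=\sqrt N(\av{w_0}-\theta),\qquad M_t=\frac1{\sqrt N}\sum_i\int_0^tz^i\,dB^i,\qquad H_t=\sqrt N\av{z_t\D_t}.\]

\emph{Step 1: linearization of the quorum rule.} By \eqref{small}, the relative entropy of $\Q$ with respect to $\Q^*$ is bounded. The entropy inequality gives $\Q(E)\le O(1)/\log(1/\Q^*(E))$ for every event $E$. Hence convergence to zero in $\Q^*$-probability implies convergence to zero in $\Q$-probability.

Under $\Q^*$ the players are independent and identically distributed. The law of large numbers gives
\begin{equation}\label{lln}
\int_0^{T^*}|\av{z_t^2}-q_t|\,dt\to0 .
\end{equation}
Since $F(T^*)=\theta$ and $F'(T^*)=f>0$, the Bahadur representation of a sample quantile \cite{gh} gives
\[fD+\sqrt N\big(F_N(T^*)-\theta\big)\to0 .\]
Both limits hold in probability under $\Q^*$, and therefore under $\Q$.

We have $\sqrt N(F_N(T^*)-\theta)=\xi+M_{T^*}+\int_0^{T^*}H\,dt$. The variables $D$, $\xi$ and $M_{T^*}$ are bounded in $L^2$. Also
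\begin{equation}\label{H}
|H_t|\le\av{z_t^2}^{1/2}\Big(\sum_i|\D^i_t|^2\Big)^{1/2},
\end{equation}
so $\int_0^{T^*}|H|\,dt$ is bounded in $L^{3/2}$ by H\"older's inequality. By uniform integrability,
\begin{equation}\label{lin1}
\E\Big|fD+\xi+M_{T^*}+\int_0^{T^*}H_t\,dt\Big|\to0 .
\end{equation}

\emph{Step 2: linearization of the Nash condition.} We claim that
\begin{equation}\label{lin2}
\E\int_0^{T^*}|H_t+bq_tD_t|\,dt\to0 .
\end{equation}
Fix $T'<T^*$, so that the $z^i$ are bounded on $[0,T']$. Let $\psi$ be a progressive process with $|\psi|\le1$ which vanishes after $T'$. The error terms below may depend on $T'$, but they are uniform in $\psi$ and $i$.

Put $\zeta^i=\psi z^i\one_{\{|\D^i|\le(A-A_0)/2\}}$. For small $|\lambda|$, the process $a^i+\lambda\zeta^i$ is a strategy. The density with respect to $\Q$ of the law it produces is $1+\lambda\int\zeta^idB^i+O(\lambda^2)$ in $L^2$. By \eqref{decomp} with $s=0$, this deviation changes $J_i$ by
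\[\lambda\,\E\Big[\int\D^i\zeta^idt+\Big(\int\zeta^idB^i\Big)\Big(\chi^i+\frac12\int|\D^i|^2dt\Big)\Big]+O(\lambda^2),\]
where
\[\chi^i=\int_{T^*}^{T_N}\big(b\one_{\{\tau_i\le T\}}-\beta\big)\,dT .\]
This change is at least $-\e_N$. Taking $\lambda=\pm(\e_N+N^{-2})^{1/2}$, we see that the expectation is $o(N^{-1/2})$.

We now simplify that expectation. The variable $\int|\D^i|^2dt$ is bounded, so by \eqref{small} its norm in $L^{4/3}$ is $O(N^{-3/4})$, and it can be dropped. Removing the indicator from $\zeta^i$ costs $O(1/N)$, by \eqref{small} and $\E|\chi^i|^2=O(1/N)$. Finally,
\[\big|\sqrt N\chi^i-(bw^i_{T^*}-\beta)D\big|\le b|D|\,\one_{\{|\tau_i-T^*|\le|T_N-T^*|\}} ,\]
and the probability of the last event tends to zero by Lemmas \ref{lem:flux}(a) and \ref{lem:product}. We multiply by $\sqrt N$, use H\"older's inequality and average over $i$. With $I^i_t=\int_0^t\psi z^idB^i$, we get
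\begin{equation}\label{foc}
\E\Big[\int_0^{T'}\psi H\,dt+D\,\av{I_{T^*}(bw_{T^*}-\beta)}\Big]\to0 .
\end{equation}

By orthogonality, $\av{I_{T^*}}\to0$ in $L^2$. The product rule gives
\[\av{I_{T^*}w_{T^*}}=\frac1N\sum_i\int_0^{T^*}(\psi w^i+I^i)z^i\,dB^i+\int_0^{T^*}\av{Iz\D}\,dt+\int_0^{T'}\psi\av{z^2}\,dt .\]
The first term tends to zero in $L^2$ by orthogonality. So does the second, because $\int|\D^i|^2dt\to0$ in every $L^n$, $n<\infty$, while $\sup_t|I^i_t|$ and $\int|z^i|^2dt$ have bounded moments. By \eqref{lln} and boundedness, the third differs from $\int\psi q\,dt$ by $o(1)$ in $L^2$. Thus \eqref{foc} becomes
\[\E\int_0^{T'}\psi_t\,(H_t+bq_tD_t)\,dt\to0 .\]
Choosing $\psi=\operatorname{sign}(H+bqD)$ proves \eqref{lin2} on $[0,T']$. By \eqref{H} and \eqref{small}, the interval $[T',T^*]$ contributes $O((T^*-T')^{1/2})$, uniformly in $N$. This proves \eqref{lin2}.

\emph{Step 3: solution of the linear equation.} By \eqref{lin1} and \eqref{lin2},
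\begin{equation}\label{lin}
fD+\xi+M_{T^*}-b\int_0^{T^*}q_tD_t\,dt=R,\qquad\E|R|\to0 .
\end{equation}
The function $g_t$ is continuous and nondecreasing, and $g_{T^*}=f$. Fix $s$ with $g_s>0$, and put $\hat M_t=\int_s^tg_r^{-1}dM_r$. Integration by parts gives
\[f\hat M_{T^*}=M_{T^*}-M_s+b\int_s^{T^*}q_t\hat M_t\,dt .\]
Subtract from \eqref{lin} its conditional expectation given $\mathcal F_s$. For $Y=D-D_s+\hat M_{T^*}$ we find
\[fY-b\int_s^{T^*}q_t\,\E[Y|\mathcal F_t]\,dt=R-\E[R|\mathcal F_s].\]
Hence $g_s\,\E|Y|\le2\E|R|\to0$. By \eqref{lln}, the quadratic variation of the continuous martingale $\hat M$ converges in probability to
\[\sigma_s^2=\int_s^{T^*}\frac{q_t}{g_t^2}\,dt=\frac1b\Big(\frac1{g_s}-\frac1f\Big).\]
By the martingale central limit theorem, $D-D_s$ converges in law to a centered Gaussian variable with variance $\sigma_s^2$. Fatou's lemma gives $\sigma_s^2\le\sup_N\E D^2$. So the positive values of $g_s$ stay away from zero, and by continuity $g=g_0>0$.

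We may therefore take $s=0$. Conditioning \eqref{lin} on $\mathcal F_0$ gives $gD_0+\xi\to0$ in $L^1$. Consequently
\[D=-\frac\xi g-\int_0^{T^*}\frac{dM_t}{g_t}+o(1)\qquad\text{in }L^1 .\]
The variable $\xi$ is asymptotically centered Gaussian, with variance $\theta(1-\theta)-v$. It is $\mathcal F_0$-measurable, and the quadratic variation of the integral has a deterministic limit. Hence the two terms are asymptotically independent. Since $\sigma_0^2=v/(fg)$, we obtain \eqref{variance}.
\end{proof}

Combining Theorems \ref{thm:rate} and \ref{thm:clt}, we obtain the following.

\begin{Corollary}\label{cor:clt}
Assume {\rm(U)} and $T^*\in(t_0,\Tm)$. For every sequence of $o(1/N)$-Nash equilibria, and in particular of exact ones, $\sqrt N(T_N-T^*)$ converges in law to a centered Gaussian variable with variance \eqref{variance}.
\end{Corollary}

\begin{Remark}
For the profile of Proposition \ref{prop:converse}, the limiting variance is that of a sample quantile, namely $\theta(1-\theta)/f^2$. This is strictly less than $\Sigma^2$, because $g<f$. So $o(1/N)$ cannot be replaced by $O(1/N)$ in the corollary. Formula \eqref{variance} also shows how the reaction of the crowd acts. The variance due to the initial positions is multiplied by $(1-\Psi'(T^*))^{-2}$. The variance due to the noise along the way is multiplied only by $(1-\Psi'(T^*))^{-1}$.
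\end{Remark}

\section{Examples}\label{S6}
We verify (U) through the criterion of Proposition \ref{prop:U}.

\subsection{Example 1: trees}
Let $\lambda_1>0$ be the first eigenvalue of $-\frac12\pd_x^2$ on $\G$, with the transition conditions and a Dirichlet condition at $v_0$.

\begin{Proposition}\label{prop:tree}
If $\G$ is a tree, $h=h_\infty$ and $\gamma\le\alpha+\lambda_1$, then {\rm(U)} holds for all $\beta$ and all $\Tm$.
\end{Proposition}
This covers a finite corridor under the assumption $\gamma<\alpha$ of \cite{sgu}, however strong the interaction is. The proof combines two classical ideas. One is the complete monotonicity of passage times in reversible processes \cite{k}. The other is the stability of log-concave distribution functions under convolution \cite{bmp}.

\begin{proof}
Fix $x\ne v_0$. We first show that, for $\mu\le\lambda_1$, the function $\Pi(r)=\int_0^re^{\mu s}p(x,s)\,ds$ is log-concave. By a passage to the limit, we may assume $\mu<\lambda_1$.

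For $z>0$ let $L_z(y)=\E_ye^{-z\tau}$. Let $y$ be a point, other than a vertex, on the path from $v_0$ to $x$, and let $\G_y$ be the subtree beyond $y$. Denote by $\lambda_k(y)\ge\lambda_1$ the eigenvalues on $\G_y$ with a Dirichlet condition at $y$. Denote by $n_k(y)$ the coefficients of the constant $1$ in the orthonormal eigenbasis. Integrating $\frac12L_z''=zL_z$ over $\G_y$ gives, for the derivative directed away from $v_0$,
\[-\frac{L_z'(y)}{L_z(y)}=2z\int_{\G_y}\frac{L_z}{L_z(y)}=2\sum_kn_k(y)^2\frac{z\lambda_k(y)}{z+\lambda_k(y)} .\]
We integrate along the path and obtain
\[-\log L_z(x)=\int_0^\infty(1-e^{-zs})\nu(s)\,ds,\qquad\nu(s)=2\int_{v_0}^x\sum_kn_k(y)^2\lambda_k(y)^2e^{-\lambda_k(y)s}\,dy .\]
Thus $\Pi/\Pi(\infty)$ is the distribution function of an infinitely divisible law without drift, whose L\'evy density $e^{\mu s}\nu(s)$ is nonincreasing.

This law is a weak limit of the compound Poisson laws with L\'evy densities $\nu_n=\min\{n,e^{\mu s}\nu\}$. Each of those is the limit of the $j$-fold convolutions of $(1-\|\nu_n\|_1/j)\delta_0+\nu_n(s)\,ds/j$. The distribution function of such a factor is concave on $[0,\infty)$, so its quantile function $\vartheta$ is convex and nondecreasing. The distribution function of the convolution is
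\[r\mapsto\int_{(0,\infty)^j}\one\Big\{\sum_i\vartheta(e^{-y_i})\le r\Big\}\,e^{-\sum_iy_i}\,dy .\]
The integrand is log-concave in $(r,y)$, and marginals of log-concave functions are log-concave \cite{pr}. Log-concavity passes to the weak limits, so it holds for $\Pi$.

Now take $\mu=\gamma-\alpha$. Fix $t$, and put $r=T-t$ and $s_0=(t_0-t)_+\le r$. Since $h=h_\infty$, we have $\phi=\E_xe^{-c_T(t+\tau)}$. Up to a common positive factor, $\phi^-$ and $\phi^+$ are equal respectively to
\[\Pi(r)-k_0\qquad\text{and}\qquad\int_r^\infty e^{-b(s-r)}\,d\Pi(s),\]
where $k_0=\int_0^{s_0}(1-e^{-\alpha(s_0-s)})\,d\Pi(s)\ge0$ does not depend on $T$. An integration by parts gives
\[\frac{1-w}{w}=\frac{\Pi(r)}{\Pi(r)-k_0}\int_0^\infty be^{-by}\Big(\frac{\Pi(r+y)}{\Pi(r)}-1\Big)dy .\]
Both factors are positive and nonincreasing in $r$, the second one by log-concavity. Hence $\pd_Tw\ge0$.
\end{proof}

\subsection{Example 2: a general network}
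\begin{Proposition}\label{prop:weak}
Let $h=0$ or $h=h_\infty$. For all $\G$, $\alpha$, $t_0$ and $\Tm$ there is $b_0>0$ such that {\rm(U)} holds whenever $\beta+\gamma\le b_0$.
\end{Proposition}
\begin{proof}
For $b\le1$ the costs are uniformly bounded. So \eqref{wT} gives $\pd_Tw\ge C^{-1}p-CbP(1-P)$, with $C$ independent of $\beta$ and $\gamma$. It suffices to show that $P(1-P)\le Cp$ for $r\le\Tm$.

Let $x\in(0,l/2]$. The probability of reaching $l$ before $0$ is $x/l$. Hence $1-P\le1-P_0+x/l\le Cx/\sqrt r$. By Lemma \ref{lem:flux}(b),
\[P(1-P)\le Cxr^{-1/2}e^{-x^2/2r}\le Cp_0\le Cp .\]
At $x=l/2$ the factor $1-P$ is bounded below, so $P\le Cp$ there. From any point beyond $l/2$, the law of $\tau$ is the convolution of its law from $l/2$ with another law. The inequality $P\le Cp$ is preserved by this convolution.
\end{proof}

\begin{Remark}
Some restriction on the costs is needed. Take $h=0$ on any network. Then $G(\Tm)<1$ does not depend on $\beta$, while $G(T)\to1$ as $\beta\to\infty$ for each $T<\Tm$. For large $\beta$ there is thus $T^*\in(t_0,\Tm)$ with $G'(T^*)<0$. It is an equilibrium for the quorum $\theta=G(T^*)$. By Theorem \ref{thm:clt}, exact Nash equilibria do not approach it at the rate $N^{-1/2}$ in $L^2$. We do not determine what is selected when several stable equilibria coexist.
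\end{Remark}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:flux}]
Start a controlled agent at $x\in(0,l/2]$. Let $\pi(x,s)$ be the density of $\tau$ on the event that $0$ is reached before $l$. We claim that
\begin{equation}\label{bridge}
C^{-1}p_0(x,s)\le\pi(x,s)\le Cp_0(x,s)\qquad\text{for a.e. }s\le\Tm+2 .
\end{equation}
Until it leaves $(0,l)$, the uncontrolled process is a real Brownian motion. So we may work on the half-line, and set the control to zero after the exit. Given $\tau=s$, the path is a Bessel bridge of dimension three. It can be written $X_t=|(1-t/s)(x,0,0)+\mathsf b_t|$, where $\mathsf b$ is a Brownian bridge of length $s$ in $\mathbb R^3$. It satisfies
\[dX_t=k_t\,dt+d\tilde W_t,\qquad k_t=\frac1{X_t}-\frac{X_t}{s-t},\]
for a Brownian motion $\tilde W$. Let $\E^s$ be the expectation for this bridge. Then
\[\pi(x,s)=p_0(x,s)\,\E^s[e^\Lambda;\ \max X<l],\qquad\Lambda=\int_0^sa\,d\tilde W+\int_0^s\big(ak-\tfrac12a^2\big)dt .\]
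We have
\[\int_0^s\frac{X_t}{s-t}\,dt\le x+\int_0^s\frac{|\mathsf b_t|}{s-t}\,dt,\qquad\int_0^s\frac{dt}{X_t}=\int_0^s\frac{X_t}{s-t}\,dt-x-\tilde W_s .\]
The integral involving $\mathsf b$ is a finite seminorm of a Gaussian process, and it scales like $\sqrt s$. By Fernique's theorem, each exponential moment of $\int_0^s|k|\,dt$ is bounded uniformly in $x$ and $s$. Hence $\E^se^{\pm\Lambda}\le C$, which gives the upper bound in \eqref{bridge}. The event $\{\max X<l\}$ contains $\{\max|\mathsf b|<l/2\}$, so it has probability at least $C^{-1}$. The lower bound follows by the Cauchy--Schwarz inequality.

Now consider an agent on $\G$. Let $\sigma_0$ be its first time in $(0,l/2]$. Let $\sigma_{j+1}$ be its first return to $l/2$ after the first visit to $l$ which follows $\sigma_j$. By \eqref{girs}, after each $\sigma_j$ the agent reaches $0$ before $l$ with conditional probability at least $C^{-1}$. Therefore $\sum_j\Q(\sigma_j<\infty)\le C$.

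We apply \eqref{bridge} conditionally at each $\sigma_j$. Since $p_0(l/2,\cdot)$ is bounded, the density of $\tau$ for an agent starting at $x$ is at most
\[C+Cp_0(x,s)\one_{\{x\in(0,l/2]\}} .\]
As $p_0(x,s)\le Cs^{-1}e^{-x^2/4s}$, this proves the upper bound in (a) and the upper bound on $p$ in (b). The lower bound on $p$ is contained in \eqref{bridge}.

For the lower bound in (a), let $t\in[t_0/4,\Tm+2]$. By \eqref{m0} and \eqref{girs}, the agent is in $[l/4,l/2]$ at time $t-t_0/8$ with probability at least $C^{-1}$. We apply \eqref{bridge} from that time, for durations close to $t_0/8$.

Finally, let $x\in(0,l/2]$. The uncontrolled process reaches $l$ before $0$ with probability at most $1/2$, and it must then come back through $x$. Hence $P(x,r)\le P_0(x,r)+\frac12P(x,r)$. A path from any other point passes through $l/2$. Thus $P(x,r)\le2P_0(d(x),r)\le2e^{-d(x)^2/2r}$ for all $x\ne v_0$.
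\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
We follow the approach by Markovian backward equations of \cite{hlp}. In this proof the constants may depend on $N$, and expectations are under $\PP$ unless otherwise stated. Let $\mathbf X=(X^1,\dots,X^N)$. Let $\mathcal H$ be the closed subspace of $L^2([0,\Tm]\times\Omega)$ formed by the functions of $(t,\mathbf X_t)$.

For $t<\Tm$, the event $\{t\ge T_N\}$ equals $\{t\ge t_0,\ F_N(t)\ge\theta\}$, which is determined by $(t,\mathbf X_t)$. So $c_{T_N}(\tau_i\wedge\Tm)=\int_0^{\Tm}\ell^i_t\,dt$, where
\[\ell^i_t=\one_{\{t<\tau_i\}}\big(\alpha\one_{\{t\ge t_0\}}+\beta\one_{\{t\ge T_N\}}\big)+\gamma\one_{\{\tau_i\le t<T_N\}}\]
belongs to $\mathcal H$.

For $k\in\mathcal H$ consider the equation
\begin{equation}\label{bsde}
Y_t=\int_t^{\Tm}k_s\,ds-\sum_j\int_t^{\Tm}Z^j_s\,dW^j_s,\qquad Z^j=0\text{ after }\tau_j .
\end{equation}
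For the norm $\|\cdot\|_\lambda$ of $L^2$ with weight $e^{\lambda t}$, It\^o's formula gives
\begin{equation}\label{energy}
\lambda\|Y\|_\lambda^2+\|Z\|_\lambda^2\le2\|Y\|_\lambda\|k\|_\lambda,\qquad\text{hence}\quad\|Z\|_\lambda^2\le\lambda^{-1}\|k\|_\lambda^2 .
\end{equation}
Suppose that $k$ is a function of $t$ times a product $\prod_j\psi_j(X^j_t)$, where each $\psi_j$ is $1$ or a Dirichlet eigenfunction. Then \eqref{bsde} is solved explicitly, with $Y,Z^j\in\mathcal H$. Such processes span a dense subspace of $\mathcal H$. By \eqref{energy}, a solution with $Y,Z^j\in\mathcal H$ exists for every $k\in\mathcal H$.

The map $k\mapsto Y$ is the limit in norm, as $\delta\to0$, of the operators which send $k$ to $\E[\int_{(t+\delta)\wedge\Tm}^{\Tm}k_s\,ds\,|\,\mathbf X_t]$. These operators have bounded kernels. Indeed, for times in $[\delta,\Tm]$ the killed heat kernel is comparable to $d(x)d(y)$ by the Hopf Lemma, and $\PP(\tau_j\le\delta)>0$. So, for $s\ge t+\delta$, the conditional law of $\mathbf X_s$ given $\mathbf X_t$ has a bounded density with respect to the law of $\mathbf X_s$. Hence $k\mapsto Y$ is compact. By \eqref{energy}, so is $k\mapsto Z$.

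Given $Z=(Z^{ij})\in\mathcal H^{N\times N}$, let $a^j$ be the projection of $-Z^{jj}\one_{\{t<\tau_j\}}$ on $[-A,A]$, and set
\[k^i=\ell^i+\tfrac12|a^i|^2+\sum_ja^jZ^{ij}.\]
Let $(Y^i,\hat Z^i)$ solve \eqref{bsde} with source $k^i$ and with the terminal value $h(X^i_{\Tm})$ added. By It\^o's formula for $h$, this only adds a fixed element of $\mathcal H^N$ to $\hat Z^i$. The map $Z\mapsto\hat Z$ is continuous and compact. By \eqref{energy}, it preserves a ball when $\lambda$ is large. Schauder's theorem gives a fixed point.

At the fixed point, let player $i$ use any strategy $\tilde a$, while the others use the $a^j$. With $\tilde\E$ the resulting expectation, the cost of player $i$ is
\[\E Y^i_0+\tilde\E\int_0^{\Tm}\Big(\tfrac12\tilde a^2+\tilde aZ^{ii}-\tfrac12|a^i|^2-a^iZ^{ii}\Big)dt .\]
The integrand is nonnegative, and it vanishes for $\tilde a=a^i$. Hence $(a^1,\dots,a^N)$ is a Nash equilibrium.
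\end{proof}

\end{document}
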